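\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\rh}{\mathit{head}}
\newcommand{\rp}{\mathit{pos}}
\newcommand{\rn}{\mathit{neg}}
\newcommand{\nf}{\mathit{not}\;}
\newcommand{\rif}{\leftarrow}

\title{A Short Proof that Order-Consistent Programs\\ are Cautiously Monotonic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A normal logic program can acquire new answer sets when one of its own
consequences is added to it as a fact. Turner proved that this never happens
if the program is ``order-consistent.'' His proof decomposes the program into
a transfinite family of signed programs and draws on five earlier results.
This note gives a short proof of the same theorem, for finite and infinite
programs alike, from the definitions and Zorn's Lemma. An answer set for the
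enlarged program determines an interval of sets of atoms that is invariant
under the Gelfond--Lifschitz operator. For an order-consistent program, every
nonempty invariant interval contains an answer set, and the theorem follows.
\end{abstract}

\section{Introduction}

Under the answer set semantics (Gelfond and Lifschitz 1988), the consequences
of a normal logic program are the atoms common to all of its answer sets. One
might hope that recording a consequence as a fact would leave the other
consequences in place. This property is called ``cautious monotonicity,'' and
Dix (1991) showed with the following program that it can fail.
\[
\begin{array}{l}
 a \rif \nf b \\
 b \rif c, \nf a \\
 c \rif a
\end{array}
\]
Both $a$ and $c$ are consequences, since $\{a,c\}$ is the unique answer set.
But once the fact $c \rif$ is present, $\{b,c\}$ is an answer set too, and $a$
no longer follows.

Turner (2001) proved that such behavior is excluded by ``order-consistency''
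(Sato 1990), the syntactic condition under which Fages (1994) had shown that
answer sets exist. The purpose of this note is to give a simpler proof of
Turner's result.

\begin{theorem}[Cautious Monotonicity Theorem]\label{thm:main}
\textup{(Turner 2001)}
Let $a$ be a consequence of an order-consistent program~$P$. Then each answer
set for $P \cup \{a \rif\}$ is also an answer set for~$P$.
\end{theorem}

The converse inclusion holds for all programs, as we check in
Section~\ref{sec:programs}. So we also recover Turner's corollary.

\begin{corollary}[Cumulativity Corollary]\label{cor:cum}
For an order-consistent program~$P$ and a consequence $a$ of~$P$, the answer
sets for $P \cup \{a \rif\}$ are exactly those for~$P$.
\end{corollary}

The only earlier proof of Theorem~\ref{thm:main} known to us is Turner's. It
treats signed programs first, using a theorem of Dung (1992) and a result of
Schlipf, both about the well-founded semantics. It then passes to
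order-consistent programs by means of Fages' Theorem and two results of
Lifschitz and Turner (1994): the Splitting Sequence Theorem, and the
decomposition of an order-consistent program into signed components. The proof
below assumes none of these five results. It never decomposes the program, and
it yields Fages' Theorem along the way.

The plan is as follows. The answer sets for $P$ are the fixpoints of an
operator~$\Gamma$ on sets of atoms. Call a nonempty interval of sets a ``trap''
if $\Gamma$ maps it into itself. We first show that, when $P$ is
order-consistent, every trap contains an answer set. Now let $X$ be an answer
set for $P \cup \{a \rif\}$, and consider the sets that are no more favorable
to~$a$ than $X$ is: they drop from $X$ no atom on which $a$ depends negatively,
and add no atom on which $a$ depends positively. These sets form a trap, so one
of them is an answer set for~$P$. The atom $a$ is derivable in $P$ relative to
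that answer set, and therefore also relative to~$X$. So the added fact was not
needed.

The first half of this plan adapts known ideas. Traps are the ``stable trap
spaces'' of Trinh et al.\ (2025, 2026), who took the notion from the theory of
Boolean networks (Klarner et al.\ 2015). They obtain minimal trap spaces from
Zorn's Lemma, as we do, and identify them with regular models. They also show
that the regular models of a finite program without odd cycles are stable
(compare You and Yuan 1994), which gives the finite case of our Trap Lemma.
The way we shrink a trap is modeled on Dung's (1995) proof that preferred
extensions of limited controversial argumentation frameworks are stable;
Bondarenko et al.\ (1997) give an analogous result for order-consistent
assumption-based frameworks. We also use one step of Van Gelder's (1993)
alternating fixpoint construction. What this note adds is the trap attached
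to~$X$, and the resulting direct route to Theorem~\ref{thm:main}.

\section{Normal Logic Programs}\label{sec:programs}

Fix a set of \emph{atoms}, of any cardinality. If $S$ is a set of atoms,
$\overline{S}$ denotes its complement. A \emph{program} is a finite or infinite
set of \emph{rules}
\[
 a \rif b_1,\dots,b_m,\nf c_1,\dots,\nf c_n \qquad (m,n \ge 0).
\]
For such a rule $r$ we write $\rh(r)=a$, $\rp(r)=\{b_1,\dots,b_m\}$ and
$\rn(r)=\{c_1,\dots,c_n\}$.

Let $P$ be a program and $X$ a set of atoms. To form the \emph{reduct} $P^X$,
discard the rules $r$ for which $\rn(r)$ meets~$X$, and erase the negated atoms
from the others. Thus a set $W$ of atoms is \emph{closed} under $P^X$ when, for
each $r \in P$,
\[
 \rp(r) \subseteq W \ \text{ and } \ \rn(r) \cap X = \emptyset
 \quad\text{imply}\quad \rh(r) \in W.
\]
Let $\Gamma(X)$ be the least set closed under~$P^X$. (The symbol $\Gamma$ will
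always refer to the program called~$P$.) The set $X$ is an \emph{answer set}
for $P$ if $\Gamma(X)=X$, and a \emph{consequence} of $P$ is an atom that lies
in every answer set. Since enlarging $X$ can only remove rules from $P^X$, the
operator $\Gamma$ is antimonotone: $X \subseteq Y$ implies
$\Gamma(Y) \subseteq \Gamma(X)$.

The reduct of $P \cup \{a \rif\}$ relative to $X$ is $P^X \cup \{a \rif\}$.
Hence $X$ is an answer set for $P \cup \{a \rif\}$ if and only if
\begin{equation}\label{eq:fact}
 X \text{ is the least set that contains } a
 \text{ and is closed under } P^X .
\end{equation}
Any answer set for $P$ that contains $a$ satisfies~\eqref{eq:fact}. So
Corollary~\ref{cor:cum} follows from Theorem~\ref{thm:main}.

\section{Order-Consistent Programs}\label{sec:order}

The atoms on which an atom $a$ \emph{depends positively} and \emph{negatively}
in $P$ form sets $P_a^+$ and $P_a^-$. These are the least sets such that
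$a \in P_a^+$ and, whether $(S,T)$ is taken to be $(P_a^+,P_a^-)$ or
$(P_a^-,P_a^+)$,
\begin{equation}\label{eq:dep}
 r \in P \ \text{ and } \ \rh(r) \in S \quad\text{imply}\quad
 \rp(r) \subseteq S \ \text{ and } \ \rn(r) \subseteq T .
\end{equation}
The program $P$ is \emph{order-consistent} if each atom $a$ can be assigned an
ordinal $\lambda(a)$, its \emph{level}, so that
\[
 \lambda(b) < \lambda(a) \quad\text{for all } b \in P_a^+ \cap P_a^- .
\]
In that case $a \notin P_a^-$ for every $a$, since $a \in P_a^+$.

For instance, consider the following program from Turner (2001).
\begin{equation}\label{eq:example}
\begin{array}{l}
 a \rif \nf b \\
 b \rif \nf a \\
 c \rif a \\
 c \rif b
\end{array}
\end{equation}
Here $P_a^+ = P_b^- = \{a\}$ and $P_a^- = P_b^+ = \{b\}$, while
$P_c^+ \cap P_c^- = \{a,b\}$. Placing $c$ above $a$ and $b$ shows that the
program is order-consistent.

The next lemma, which holds for every program, says that $\Gamma$ respects the
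signs of dependencies.

\begin{lemma}[Dependency Lemma]
Let $a$ be an atom, and let $(S,T)$ be $(P_a^+,P_a^-)$ or $(P_a^-,P_a^+)$. If
$V$ and $W$ are sets of atoms with $V \cap T \subseteq W$, then
$\Gamma(V) \cup \overline{S}$ is closed under~$P^W$. In particular,
\[
 \Gamma(W) \cap S \subseteq \Gamma(V).
\]
\end{lemma}

\begin{proof}
Take $r \in P$ with $\rp(r) \subseteq \Gamma(V) \cup \overline{S}$ and
$\rn(r) \cap W = \emptyset$. If $\rh(r) \in \overline{S}$, there is nothing to
check. Otherwise \eqref{eq:dep} gives $\rp(r) \subseteq S$ and
$\rn(r) \subseteq T$. Then $\rp(r) \subseteq \Gamma(V)$ and
$\rn(r) \cap V \subseteq \rn(r) \cap W = \emptyset$, so
$\rh(r) \in \Gamma(V)$. The last claim follows because $\Gamma(W)$ is the least
set closed under~$P^W$.
\end{proof}

\section{Traps for Order-Consistent Programs Contain Answer Sets}

For sets $L$ and $H$ of atoms, the \emph{interval} $[L,H]$ consists of all $Z$
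with $L \subseteq Z \subseteq H$. An intersection of intervals $[L_i,H_i]$ is
again an interval, namely $[\bigcup_i L_i, \bigcap_i H_i]$. Note also that a
condition $Z \cap S \subseteq W$ defines an interval of sets~$Z$, since it says
that $Z \subseteq W \cup \overline{S}$.

A \emph{trap} for $P$ is a nonempty interval that $\Gamma$ maps into itself.
For example, $[\{a\},\{a,c\}]$ is a trap for program~\eqref{eq:example}: both
of its members are mapped to the answer set $\{a,c\}$.

\begin{lemma}[Trap Lemma]
If $P$ is order-consistent, then every trap for $P$ contains an answer set
for~$P$.
\end{lemma}

\begin{proof}
In a nonempty chain of traps $[L_i,H_i]$ we have $L_i \subseteq H_j$ for all
$i$ and~$j$. So the intersection of the chain is nonempty, and is therefore a
trap. By Zorn's Lemma, the given trap includes a minimal trap $[L,H]$.

By antimonotonicity, $\Gamma$ maps $[L,H]$ into $[\Gamma(H),\Gamma(L)]$. This
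interval is included in $[L,H]$, because its endpoints belong to $[L,H]$. So it
is itself a trap, and by minimality
\[
 \Gamma(H) = L, \qquad \Gamma(L) = H .
\]
It remains to show that $L = H$.

Suppose not, and choose $b \in H \setminus L$ of least level. The atoms of
$P_b^+ \cap P_b^-$ have lower level than $b$, so
$H \cap P_b^+ \cap P_b^- \subseteq L$. Hence the interval
\[
 I = \{\, Z \in [L,H] \;:\; H \cap P_b^- \subseteq Z
        \ \text{ and } \ Z \cap P_b^+ \subseteq L \,\}
\]
is nonempty: it contains $L \cup (H \cap P_b^-)$. If $Z \in I$, then
$\Gamma(Z) \in [L,H]$, and the Dependency Lemma, applied to each of the two
conditions on $Z$, gives
\[
 \Gamma(Z) \cap P_b^+ \subseteq \Gamma(H) = L, \qquad
 H \cap P_b^- = \Gamma(L) \cap P_b^- \subseteq \Gamma(Z).
\]
So $I$ is a trap included in $[L,H]$. But $H \notin I$, since $b$ belongs to
$H \cap P_b^+$ and not to~$L$. This contradicts minimality.
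\end{proof}

The collection of all sets of atoms is a trap, so every order-consistent
program has an answer set. This is Fages' Theorem.

\section{Proof of Cautious Monotonicity Theorem}

\begin{quote}
\noindent\textit{Restatement of Theorem~\ref{thm:main}.}
Let $a$ be a consequence of an order-consistent program~$P$. Then each answer
set for $P \cup \{a \rif\}$ is also an answer set for~$P$.
\end{quote}

\begin{proof}
Suppose $X$ satisfies~\eqref{eq:fact}. Then $\Gamma(X) \subseteq X$, since $X$
is closed under~$P^X$. It is enough to show that $a \in \Gamma(X)$, for then
\eqref{eq:fact} gives $X \subseteq \Gamma(X)$ as well.

The interval
\[
 J = \{\, Z \;:\; X \cap P_a^- \subseteq Z
        \ \text{ and } \ Z \cap P_a^+ \subseteq X \,\}
\]
contains~$X$. We claim that it is a trap for~$P$. Let $Z \in J$. By the first
condition on $Z$ and the Dependency Lemma,
\begin{equation}\label{eq:key}
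 \Gamma(Z) \cap P_a^+ \subseteq \Gamma(X) \subseteq X .
\end{equation}
By the second condition and the same lemma,
$\Gamma(Z) \cup \overline{P_a^-}$ is closed under~$P^X$. This set contains $a$,
because $a \notin P_a^-$. So by~\eqref{eq:fact} it includes $X$, which means
that
\[
 X \cap P_a^- \subseteq \Gamma(Z).
\]
Thus $\Gamma(Z) \in J$, as claimed.

By the Trap Lemma, some $Z \in J$ is an answer set for~$P$. As $a$ is a
consequence of $P$, we have $a \in Z = \Gamma(Z)$. Since also $a \in P_a^+$,
it follows from~\eqref{eq:key} that $a \in \Gamma(X)$.
\end{proof}

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}%
\setlength{\itemsep}{1pt}}
\small

\item Bondarenko, A., Dung, P.~M., Kowalski, R.~A. and Toni, F. (1997).
An abstract, argumentation-theoretic approach to default reasoning.
\emph{Artificial Intelligence} 93: 63--101.

\item Dix, J. (1991). Classifying semantics of logic programs.
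\emph{Proc.\ First International Workshop on Logic Programming and
Non-monotonic Reasoning}, pp.~166--180.

\item Dung, P.~M. (1992). On the relations between stable and well-founded
semantics of logic programs. \emph{Theoretical Computer Science} 105: 7--25.

\item Dung, P.~M. (1995). On the acceptability of arguments and its fundamental
role in nonmonotonic reasoning, logic programming and $n$-person games.
\emph{Artificial Intelligence} 77: 321--357.

\item Fages, F. (1994). Consistency of Clark's completion and existence of
stable models. \emph{Journal of Methods of Logic in Computer Science}
1: 51--60.

\item Gelfond, M. and Lifschitz, V. (1988). The stable model semantics for
logic programming. \emph{Proc.\ Fifth International Conference and Symposium on
Logic Programming}, pp.~1070--1080.

\item Klarner, H., Bockmayr, A. and Siebert, H. (2015). Computing maximal and
minimal trap spaces of Boolean networks. \emph{Natural Computing} 14: 535--544.

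\item Lifschitz, V. and Turner, H. (1994). Splitting a logic program.
\emph{Proc.\ Eleventh International Conference on Logic Programming},
pp.~23--37.

\item Sato, T. (1990). Completed logic programs and their consistency.
\emph{Journal of Logic Programming} 9: 33--44.

\item Trinh, V.-G., Benhamou, B., Soliman, S. and Fages, F. (2025). On the
Boolean network theory of Datalog$^\neg$. arXiv:2504.15417.

\item Trinh, V.-G., Soliman, S., Fages, F. and Benhamou, B. (2026). On the trap
space semantics of normal logic programs. arXiv:2601.03842.

\item Turner, H. (2001). Order-consistent programs are cautiously monotonic.
\emph{Theory and Practice of Logic Programming} 1(4): 487--495.
arXiv:cs/0011042.

\item Van Gelder, A. (1993). The alternating fixpoint of logic programs with
negation. \emph{Journal of Computer and System Sciences} 47: 185--221.

\item You, J.-H. and Yuan, L.~Y. (1994). A three-valued semantics for deductive
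databases and logic programs. \emph{Journal of Computer and System Sciences}
49: 334--361.

\end{list}

\end{document}
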